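\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{Input-to-State Stability of Sectorial Partition on Poriferous Surface via Static Workload Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partition bars that detour around the holes of a surface disturb the workload balance of a multi-agent system. Feng and Zhai state that the resulting error is exponentially input-to-state stable with respect to the detour width. We give a short, self-contained proof of this theorem, with their decay rate and under their condition that the angular density is bounded away from zero. The detours do not enter the equation of the partition phases, and they only reassign the workload in thin rings around the holes. Hence one energy estimate and the triangle inequality suffice, and the ultimate error bound is independent of the gain. Under safety and regularity assumptions, the same estimate shows that each agent approaches the critical set of its limiting cost, exponentially fast if it accumulates at a nondegenerate minimum. An example on an annulus shows that their companion claim of unconditional centroid stability is false as stated.
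\end{abstract}

\section{Introduction}
Coverage control divides a region among mobile agents and moves each agent to a good position for serving its share. The classical scheme combines Voronoi cells with gradient descent~\cite{Cortes04}, and it can be adapted to prescribed workloads~\cite{Cortes10}. Regions with holes call for partitions that respect the obstacles.

For annular regions, Zhai et al.~\cite{ZF22,ZFZ23} use rotating bars and prove that the workloads equalize exponentially. Feng and Zhai~\cite{FZ25} carry this scheme to non-star-shaped annuli by conformal mapping, and Zhai~\cite{Z26} lets the bars slide along the inner boundary. For surfaces with several holes, Feng and Zhai~\cite{FZ26} map the surface to a disk with circular obstacles and lead each bar around the obstacles on buffer arcs, whose clearance is proportional to a parameter $\beta$. Their main stability theorem~\cite[Th.~IV.1]{FZ26} is the exponential input-to-state stability (ISS) estimate
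\begin{equation}\label{iss}
\|\mathbf e(t)\|\le\|\mathbf e(0)\|e^{-\gamma t}+C_\delta\beta/\gamma
\end{equation}
for the workload error $\mathbf e$. Their proof, the only one known to us, treats the detours as a disturbance of the workload rates. It integrates the density along each arc to first order in $\beta$, analyzes a weighted graph Laplacian, splits the dissipation with a parameter $\theta$, and applies an ISS Lyapunov theorem. The resulting rate is $(1-\theta)\gamma$, so the final limit $\theta\to1$ retains only the ultimate bound.

This paper compares the detoured sectors with the straight ones at each fixed time, which makes the perturbation analysis unnecessary. The contributions are as follows.
\begin{enumerate}
\item Prove \eqref{iss} for the detoured partition, for all $t\ge0$ and $\beta>0$, with the rate $\gamma$ and the density condition of~\cite{FZ26}. Our value of $C_\delta$ differs from theirs, as it must (Remark~\ref{rem:const}). In their disturbance model we obtain \eqref{iss} with their own constant.
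\item Deduce, under safety and regularity assumptions, that the agents approach the critical sets of their limiting costs while the bars move. The convergence is exponential at nondegenerate minima.
\item Exhibit a non-minimizing, non-attracting equilibrium for every $N\ge2$. Thus the companion statement on centroid stability~\cite[Th.~IV.2]{FZ26} needs a further hypothesis.
\end{enumerate}

The tools are known. The energy identity and the argument that the bars keep their order are due to Zhai and Fan~\cite[Lemmas~3.1 and~3.4]{ZF22}. The rate comes from the discrete Wirtinger inequality~\cite{Sch50,FTT55}, which appears in~\cite{FZ26} as the spectral gap of the cycle. Differentiating a norm in place of its square is a textbook device~\cite[Sec.~9.3]{Khalil}. The simplification lies in the static comparison of Lemma~\ref{lem:static}. The construction of the mapping and Theorems~IV.3 and~IV.4 of~\cite{FZ26} are not considered here.

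Section~\ref{sec2} describes the model. Section~\ref{sec3} proves the ISS theorem and then turns to the agents. Section~\ref{sec4} concludes.

\section{Problem Formulation}\label{sec2}
This section recalls the partition model of~\cite{FZ26}. Throughout, $N\ge2$, agent indices are cyclic, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Coverage Region and Straight Sectors}
A given diffeomorphism $\tau$ maps the surface $S$ onto the region $\Xi$ obtained from the closed unit disk by removing $n$ disjoint open disks, with centers $o_k$ and radii $r_k$. The workload on $S$ is transported to a measure $d\nu=\rho\,dq$, where $\rho\ge0$ is continuous on $\Xi$ and zero in the obstacles. Corresponding subsets of $S$ and $\Xi$ carry equal workloads, so we work in $\Xi$. The angular density is
\[
\omega(\theta)=\int_0^1\rho(r,\theta)\,r\,dr .
\]
It is continuous by dominated convergence, since a ray meets the obstacle boundaries in finitely many points. We use the condition of~\cite[proof of Th.~IV.1 and App.~C]{FZ26}.

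\begin{assumption}[Positive Angular Density]\label{as:omega}
There is $\underline\omega>0$ such that $\omega(\theta)\ge\underline\omega$ for all $\theta$.
\end{assumption}

The phases of the bars are real numbers $\psi_i$ with $\psi_{i+N}=\psi_i+2\pi$. They are called ordered if $\psi_i<\psi_{i+1}$ for all $i$, and they are ordered at $t=0$. They evolve by~\cite[Eqs.~(4), (5)]{FZ26}
\begin{equation}\label{dyn}
\dot\psi_i=k_\psi(m_i^0-m_{i-1}^0),\qquad
m_i^0=\int_{\psi_i}^{\psi_{i+1}}\omega(\theta)\,d\theta,
\end{equation}
with $k_\psi>0$. The right-hand side is globally Lipschitz, so the solution is unique and exists for all time. For ordered phases, the straight sectors $E_i^0=\{(r,\theta)\in\Xi:\psi_i\le\theta<\psi_{i+1}\}$ partition $\Xi$ up to a null set, and $m_i^0=\nu(E_i^0)$.

\subsection{Detoured Partition}
When bar $i$ meets obstacle $k$, Algorithm~2 of~\cite{FZ26} replaces its chord in the circle of center $o_k$ and radius $r_k(1+i\beta)$ by an arc of that circle. The free area between chord and arc lies in the union of rings
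\[
R_\beta=\Xi\cap\bigcup_{k=1}^n\{q:r_k\le\|q-o_k\|\le r_k(1+N\beta)\}.
\]
This is the only property of the detours that we need.

\begin{definition}[Detoured Partition]
A detoured partition is a measurable partition $E_1,\dots,E_N$ of $\Xi$ such that $E_i$ and $E_i^0$ agree outside $R_\beta$, up to null sets.
\end{definition}

In particular, the arcs may pass on either side of an obstacle and may appear abruptly. If two detoured bars cross inside $R_\beta$, the overlap may be assigned in any way. Set $m_i=\nu(E_i)$ and $\bar m=\nu(\Xi)/N$. The actual and nominal errors
\[
\mathbf e=\mathbf m-\bar m\mathbf 1_N,\qquad
\mathbf e^0=\mathbf m^0-\bar m\mathbf 1_N
\]
both have zero sum. Finally, define
\begin{equation}\label{const}
\gamma=4k_\psi\underline\omega\sin^2\frac\pi N,\qquad
C=2\sqrt2\,\pi N\|\rho\|_\infty\sum_{k=1}^n r_k .
\end{equation}
This $\gamma$ equals the rate $2k_\psi\underline\omega(1-\cos(2\pi/N))$ of~\cite{FZ26}.

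\section{Theoretical Results}\label{sec3}
Subsection~\ref{sub:part} contains the complete proof of the ISS theorem. The other two subsections concern the motion of the agents.

\subsection{Partition Dynamics}\label{sub:part}
We first compare the two partitions at a fixed time.

\begin{lemma}\label{lem:static}
For ordered phases, every detoured partition satisfies $\|\mathbf e-\mathbf e^0\|\le C\beta$.
\end{lemma}
\begin{proof}
Put $a_i=\nu(E_i\cap R_\beta)$ and $b_i=\nu(E_i^0\cap R_\beta)$. Then $\mathbf e-\mathbf e^0=\mathbf a-\mathbf b$. Both vectors are nonnegative with sum $\nu(R_\beta)$, so
\[
\|\mathbf a-\mathbf b\|^2\le\|\mathbf a\|^2+\|\mathbf b\|^2\le2\nu(R_\beta)^2 .
\]
The $k$-th ring has width $N\beta r_k$, and any circle meets the unit disk in an arc of length at most $2\pi$. Hence $\nu(R_\beta)\le2\pi N\beta\|\rho\|_\infty\sum_kr_k$.
\end{proof}

The second ingredient is an energy estimate. Only its case $D=0$ is needed for the detoured partition.

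\begin{lemma}\label{lem:decay}
Let $\mathbf x(t)\in\mathbb R^N$ be locally absolutely continuous with zero sum. Suppose that, almost everywhere,
\begin{equation}\label{heat}
\dot x_i=w_{i+1}(x_{i+1}-x_i)-w_i(x_i-x_{i-1})+\delta_i,
\end{equation}
where $w_i(t)\ge k_\psi\underline\omega>0$ and $\|\boldsymbol\delta(t)\|\le D$. Then $\|\mathbf x(t)\|\le\|\mathbf x(0)\|e^{-\gamma t}+D/\gamma$.
\end{lemma}
\begin{proof}
Taking cyclic differences multiplies the $l$-th discrete Fourier coefficient of $\mathbf x$ by a number of modulus $2\sin(\pi l/N)$, for $0\le l<N$. The coefficient with $l=0$ vanishes. Parseval's identity therefore gives the discrete Wirtinger inequality
\begin{equation}\label{wirt}
\sum_i(x_i-x_{i-1})^2\ge4\sin^2(\pi/N)\,\|\mathbf x\|^2 .
\end{equation}
With $y=\|\mathbf x\|$, summation by parts in \eqref{heat} yields
\[
y\dot y=-\sum_iw_i(x_i-x_{i-1})^2+\mathbf x^T\boldsymbol\delta\le-\gamma y^2+Dy .
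\]
Thus $\dot y\le-\gamma y+D$ almost everywhere, since $\dot y=0$ at any zero of $y$ where it exists. Multiply by $e^{\gamma t}$ and integrate.
\end{proof}

We can now prove the main theorem. Claim~1) concerns the detoured partition itself. Claim~2) concerns the disturbance model that stands in for it in~\cite{FZ26}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:omega}, the following claims hold for all $\beta>0$ and $t\ge0$.
\begin{enumerate}
\item The phases in \eqref{dyn} remain ordered. For any choice of detoured partitions along the solution,
\begin{equation}\label{main}
\|\mathbf e(t)\|\le\|\mathbf e(0)\|e^{-\gamma t}+(1+e^{-\gamma t})\,C\beta .
\end{equation}
In particular, \eqref{iss} holds with $C_\delta=2\gamma C$, and $\limsup_{t\to\infty}\|\mathbf e(t)\|\le C\beta$.
\item If the zero-sum error $\mathbf e$ is instead modeled by \eqref{heat}, with $w_i=k_\psi\omega(\psi_i)$ and $\|\boldsymbol\delta\|\le C_\delta\beta$, then \eqref{iss} holds with this same $C_\delta$.
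\end{enumerate}
\end{theorem}
\begin{proof}
For Claim~1), we have $\dot m_i^0=\omega(\psi_{i+1})\dot\psi_{i+1}-\omega(\psi_i)\dot\psi_i$. By \eqref{dyn}, both $\mathbf m^0$ and $\mathbf e^0$ satisfy \eqref{heat} with $w_i=k_\psi\omega(\psi_i)$ and $\boldsymbol\delta=0$. The right-hand side is then nonnegative at a smallest component, so $\min_im_i^0$ is nondecreasing. It stays positive, which means that the phases stay ordered. Lemma~\ref{lem:decay} gives
\begin{equation}\label{nominal}
\|\mathbf e^0(t)\|\le\|\mathbf e^0(0)\|e^{-\gamma t}.
\end{equation}
Applying Lemma~\ref{lem:static} at times $t$ and $0$, we get
\[
\|\mathbf e(t)\|\le\|\mathbf e^0(t)\|+C\beta\le(\|\mathbf e(0)\|+C\beta)e^{-\gamma t}+C\beta .
\]
Claim~2) is Lemma~\ref{lem:decay} with $\mathbf x=\mathbf e$ and $D=C_\delta\beta$.
\end{proof}

\begin{remark}[The Constant]\label{rem:const}
The value of $C_\delta$ in~\cite{FZ26} does not depend on $k_\psi$. Such a value is valid in Claim~2), but it cannot be valid in general for the detoured partition. Take $\rho>0$ on $\Xi$ and balanced straight sectors with exactly one detour. The bars do not move, so $\mathbf e$ is a nonzero constant independent of $k_\psi$, whereas $\gamma\to\infty$ as $k_\psi\to\infty$. The two settings differ because~\cite[Lemma~IV.1]{FZ26} estimates the displaced workload and not its time derivative.
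\end{remark}

\begin{remark}[The Rate and the Assumption]
If $\omega\equiv\underline\omega$, a nominal error proportional to $\cos(2\pi i/N)$ decays exactly like $e^{-\gamma t}$, so the rate is sharp. If $\omega$ vanishes near all initial phases, a nonzero $\mathbf e^0$ stays constant for a while. Then \eqref{iss} fails for small $\beta$, whatever the constants. Hence Assumption~\ref{as:omega} cannot simply be dropped.
\end{remark}

\begin{remark}[Feedback of Actual Workloads]
Suppose that the bars are driven by $\dot\psi_i=k_\psi(m_i-m_{i-1})$ instead of \eqref{dyn}. As long as an absolutely continuous solution with ordered phases exists, $\mathbf e^0$ satisfies \eqref{heat} with $\|\boldsymbol\delta\|\le4k_\psi\|\omega\|_\infty\|\mathbf e-\mathbf e^0\|$. The two lemmas then give \eqref{iss} with $C_\delta=(2\gamma+4k_\psi\|\omega\|_\infty)C$.
\end{remark}

\subsection{Convergence Analysis of the Agents}
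We recall the controller of~\cite{FZ26} in the coordinates given by $\tau$. Let $X$ be $\Xi$ without the obstacle boundaries, and for $\mu>0$ put
\[
\sigma_0(p)=\sum_{k=1}^n\big(e^{\mu(\|p-o_k\|-r_k)}-1\big)^{-1}.
\]
Let $d$ be the length metric on $X$ with line element $(1+\sigma_0)\|dp\|$. The cost of agent $i$ is
\[
J_i(\boldsymbol\psi,p)=\int_{E_i^0(\boldsymbol\psi)}f_i(d(p,q))\,d\nu(q),
\]
where $f_i$ is $C^2$, increasing and convex with $f_i(0)=0$. As in~\cite[Eq.~(6)]{FZ26}, the integral is over the straight sector. The Riemannian gradient law reads
\begin{equation}\label{agent}
\dot p_i=-\kappa_i\nabla_pJ_i(\boldsymbol\psi,p_i),\qquad\kappa_i=k_p(1+\sigma_i)^{-2}.
\end{equation}
Here $\nabla_p$ is the Euclidean gradient, $k_p>0$, and
\[
\sigma_i=\sigma_0(p_i)+\sum_j\big(e^{\mu(\|p_i-p_j\|-2r_a)}-1\big)^{-1},
\]
where $j$ runs over the neighbors of $i$ and $r_a$ is the agent radius.

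\begin{assumption}[Safety and Regularity]\label{as:reg}
\leavevmode
\begin{enumerate}
\item The solution exists for all $t\ge0$ and stays in a compact set $K\subset X$. The distances between neighbors exceed $2r_a$ by a fixed margin.
\item For all ordered $\boldsymbol\psi$, the function $J_i(\boldsymbol\psi,\cdot)$ is finite and $C^1$ on $X$.
\item For every compact $K'\subset X$, the function $q\mapsto\sup_{p\in K'}f_i'(d(p,q))$ belongs to $L^2(\nu)$.
\end{enumerate}
\end{assumption}

Item~1) is the safety clearance~\cite[Assumption~IV.1]{FZ26} in the form in which it is used there. It gives $0<\underline\kappa\le\kappa_i\le k_p$ for a constant $\underline\kappa$. Item~2) makes \eqref{agent} a continuous feedback and is implicit in~\cite{FZ26}. Item~3) is an additional condition. It holds for polynomial $f_i$, because $d(p,q)$ grows only logarithmically as $q$ approaches an obstacle.

Nondegenerate Hessians and Barbalat's lemma are also used in~\cite{Z26}, for a controller that tracks a precomputed minimizer. Here we compare \eqref{agent} with the gradient flow of one fixed function.

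\begin{theorem}\label{thm:agents}
Under Assumptions~\ref{as:omega} and~\ref{as:reg}, the phases converge exponentially to an ordered limit $\boldsymbol\psi^\infty$ whose straight sectors have equal workloads. With $G_i=J_i(\boldsymbol\psi^\infty,\cdot)$, the following claims hold.
\begin{enumerate}
\item The distance from $p_i(t)$ to the critical set of $G_i$ tends to zero.
\item Let $p^*$ be a critical point near which $G_i$ is $C^2$, with $\nabla^2G_i(p^*)\succ0$. If $p^*$ is a limit point of $p_i(t)$, then $p_i(t)\to p^*$ exponentially. If $\boldsymbol\psi(0)=\boldsymbol\psi^\infty$ and $p_i(0)$ is close enough to $p^*$, then $\|p_i(t)-p^*\|\le\|p_i(0)-p^*\|e^{-\underline\kappa\lambda t}$, where $\lambda>0$ depends only on $G_i$ and $p^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{dyn} and \eqref{nominal}, $\dot{\boldsymbol\psi}=O(e^{-\gamma t})$. Hence $\boldsymbol\psi(t)=\boldsymbol\psi^\infty+O(e^{-\gamma t})$, and every limiting workload equals $\bar m>0$. The symmetric difference $\Delta(t)$ of the current and limiting $i$-th sectors satisfies $\nu(\Delta(t))=O(e^{-\gamma t})$. Write
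\[
g(t)=\nabla G_i(p_i(t)),\qquad\nabla_pJ_i(\boldsymbol\psi(t),p_i(t))=g(t)+v(t).
\]
Take a compact neighborhood $K'$ of $K$ in $X$. Let $\Phi$ be the supremum in item~3), and let $M=\max_{K'}(1+\sigma_0)$. Near each point of $K$, the function $f_i(d(\cdot,q))$ is Lipschitz with constant $M\Phi(q)$. The Cauchy--Schwarz inequality gives, for a constant $c$,
\begin{equation}\label{v}
\|v(t)\|\le M\int_{\Delta(t)}\Phi\,d\nu\le c\,e^{-\gamma t/2}.
\end{equation}

For Claim~1), we compute
\[
\frac{d}{dt}G_i(p_i)=-\kappa_i\,g^T(g+v)\le-\frac{\underline\kappa}2\|g\|^2+\frac{k_p}2\|v\|^2 .
\]
Since $G_i\ge0$, \eqref{v} implies $\int_0^\infty\|g\|^2dt<\infty$. The velocity $\dot p_i$ is bounded and $\nabla G_i$ is continuous on the compact set $K$, so $\|g\|^2$ is uniformly continuous. A uniformly continuous integrable function on $[0,\infty)$ tends to zero, by Barbalat's lemma~\cite[Lemma~8.2]{Khalil}. Thus every limit point of $p_i(t)$ is critical, and the compactness of $K$ gives the claim.

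For Claim~2), choose $\lambda,\varepsilon>0$ such that $(p-p^*)^T\nabla G_i(p)\ge\lambda\|p-p^*\|^2$ whenever $\|p-p^*\|<\varepsilon$. While $y=\|p_i-p^*\|<\varepsilon$, we have almost everywhere
\begin{equation}\label{local}
\dot y\le-\underline\kappa\lambda y+k_p\|v\| .
\end{equation}
If $p^*$ is a limit point, pick $t_0$ with $y(t_0)+k_p\int_{t_0}^\infty\|v\|\,dt<\varepsilon$. Then $y<\varepsilon$ for all $t\ge t_0$, and \eqref{v} and \eqref{local} give exponential decay. If $\boldsymbol\psi(0)=\boldsymbol\psi^\infty$, then $v=0$, and \eqref{local} gives the stated bound whenever $y(0)<\varepsilon$.
\end{proof}

\subsection{Limits of Centroid Stability}
Theorem~IV.2 of~\cite{FZ26} asserts that \eqref{agent} brings each agent to the Riemannian centroid of its subregion, and that this equilibrium is locally exponentially stable. No Hessian condition is assumed, and the proof identifies centroids with critical points. The next example refutes this assertion, whether a centroid is taken to be a critical point or a minimizer. It is an instance of the familiar fact that obstacles force saddle points in gradient navigation~\cite{KR90}.

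\begin{proposition}\label{prop:ex}
Let $S=\Xi=\{1/2\le\|q\|\le1\}$, $\rho\equiv1$ on $\Xi$, $\mu=4$, $f_i(x)=x+x^2$ and $2r_a<\sin(\pi/N)$. Then \eqref{dyn} and \eqref{agent} have an equilibrium that satisfies Assumptions~\ref{as:omega} and~\ref{as:reg} and at which no agent is at a local minimum of its cost. This equilibrium is not locally attracting, even with the bars fixed.
\end{proposition}
\begin{proof}
The function $\omega$ is a positive constant, so equally spaced bars are stationary. Let the first sector be $|\theta|\le\pi/N$. By rotational symmetry, its cost in polar coordinates is
\begin{align*}
G(r,\theta)&=\int_{\theta-\pi/N}^{\theta+\pi/N}H_r(\phi)\,d\phi,\\
H_r(\phi)&=\int_{1/2}^1f_1\big(d((r,\phi),(s,0))\big)\,s\,ds .
\end{align*}
Appendix~\ref{app} shows that shortest paths exist, that items~2) and~3) of Assumption~\ref{as:reg} hold, that $G\to\infty$ as $r\to1/2$, and that $\partial_rG>0$ at $r=1$. Hence $G(\cdot,\pi)$ has a minimizer $r^*\in(1/2,1)$.

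The function $H_r$ is even and $2\pi$-periodic. Let $0\le\phi<\phi'\le\pi$. A shortest path from $(s,0)$ to $(r,\phi')$ turns through a net angle $\Theta$ with $|\Theta|\ge\phi'$. Multiplying its angular coordinate by $\phi/\Theta$ gives a strictly shorter path to $(r,\phi)$. Thus $H_r$ is strictly increasing on $[0,\pi]$, and $G(r,\cdot)$ has a strict maximum at $\theta=\pi$. It follows that $p^*=(r^*,\pi)$ is a critical point of $G$ but not a local minimum.

Place the agents at the rotations of $p^*$ by multiples of $2\pi/N$, each opposite its own sector. Their mutual distances are at least $2r^*\sin(\pi/N)>2r_a$, so this is an equilibrium satisfying item~1). Now start the first agent at $(r^*,\theta)$, with $\theta\ne\pi$ arbitrarily close to $\pi$. Its cost is below $G(p^*)$ and is nonincreasing along \eqref{agent}. Hence it cannot converge to $p^*$.
\end{proof}

The step that fails in~\cite{FZ26} is the positivity of the Hessian. It relies on convexity of the distance within the convexity radius, whereas the cost integrates over the entire sector. See~\cite{ATV} for the role of this radius in the theory of Riemannian centers of mass.

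\section{Conclusion}\label{sec4}
When the angular density is bounded away from zero, the ISS theorem of Feng and Zhai follows from two facts: the straight sectors equalize at the rate $\gamma$, and the detours change the workload vector by at most $C\beta$ at any time. Under safety and regularity assumptions, the first fact also brings the agents to the critical sets of their limiting costs. A critical point need not be stable or optimal, and we have proved exponential convergence of the agents only at nondegenerate minima.

\appendices
\section{Regularity in the Annulus Example}\label{app}
In Proposition~\ref{prop:ex}, the metric on $X=\{1/2<r\le1\}$ is $h(r)^2(dr^2+r^2d\theta^2)$ with $h(r)=(1-e^{-4(r-1/2)})^{-1}$. The integral of $h$ diverges logarithmically at $r=1/2$. Hence closed $d$-balls are compact, shortest paths exist, and $G\to\infty$ as $r\to1/2$ by Fatou's lemma. For $p$ in a compact set, $f_i'(d(p,q))$ is at most a constant times $1+|\log(\|q\|-1/2)|$. This proves item~3) and the finiteness of $J_i$.

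At $r=1$ we have $(\log(rh))'=1-4/(e^2-1)>0$, so the outer circle is strictly convex. Every shortest path is therefore a geodesic that can meet this circle only at its endpoints, and then transversally.

Fix $p\in X$. The function $d(p,\cdot)$ is locally Lipschitz, so it is differentiable almost everywhere. At an interior point $q\ne p$ of differentiability, every unit-speed shortest path from $p$ arrives with velocity equal to the Riemannian gradient. The path is thus unique. Let $u(p,q)$ be its initial velocity. By uniqueness and compactness, the initial velocities of shortest paths from $p'$ to $q$ tend to $u(p,q)$ as $p'\to p$. The first variation formula then shows that $d(\cdot,q)$ is differentiable at $p$, with Riemannian gradient $-u(p,q)$. By dominated convergence, $J_i(\boldsymbol\psi,\cdot)$ has the continuous Riemannian gradient
\[
-\int_{E_i^0}f_i'(d(p,q))\,u(p,q)\,d\nu(q),
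\]
which proves item~2). If $\|p\|=1$, every $u(p,q)$ points strictly inward, so $\partial_rG>0$ there.

\end{document}
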